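\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\H}{\mathbb{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PH}{\mathrm{P}_{\mathbb{H}}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}

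\begin{document}

\title[Feedback systems for 2D SCBF equations]{Feedback systems for 2D stochastic convective Brinkman--Forchheimer equations: Loss of strong solutions at a no-slip wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the 2D stochastic convective Brinkman--Forchheimer (SCBF) equations in a bounded smooth domain with no-slip boundary conditions, under a bounded feedback $F$ acting through the noise:
\[
\d X+[\mu\A X+\alpha X+\mathrm{B}(X)+\beta\mathcal{C}(X)]\d t=\sqrt{\Q}F(X)\d t+\sqrt{\Q}\,\d\W .
\]
Here $\mu>0$, $\alpha,\beta\ge0$, the absorption exponent is $r\in\{1,2,3\}$, $\A$ is the Stokes operator, and $\Q=\A^{-s}$ with $s>1$. The Navier--Stokes equations are included. The system is always well posed in law. We show that $s=\frac52$ is the threshold for its solvability in the probabilistically strong sense. For $s>\frac52$, we construct an arbitrarily small, time-independent, H\"older continuous $F$, with values in a space of dimension eight, for which no initial datum admits a strong solution on any time interval. For $1<s<\frac52$, there is a pathwise unique strong solution for every bounded Borel $F$ and every initial datum in $\D(\A^{\theta/2})$, $\theta>\max\{1,s-1\}$. In this range, we also obtain optimal feedback controls on any given probability space for an infinite horizon problem with bounded controls and large discount, from almost every state of an invariant measure. The case $s=\frac52$ is left open.
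\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
Let $\OO\subset\R^2$ be a bounded domain with smooth boundary. A fluid in a porous medium, subject to a random force and a feedback, is described by
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\d X+[-\mu\Delta X+(X\cdot\nabla)X+\alpha X+\beta|X|^{r-1}X+\nabla p]\d t=\sqrt{\Q}\,[F(X)\d t+\d\W],\\
&\nabla\cdot X=0\ \text{ in }\OO,\qquad X=0\ \text{ on }\partial\OO,\qquad X(0)=x.
\end{aligned}
\right.
\end{equation}
Throughout, $\mu>0$, $\alpha,\beta\geq0$ and $r\in\{1,2,3\}$ are arbitrary. The process $\W$ is a cylindrical Wiener process on the energy space $\H$, the covariance $\Q$ is injective and of trace class, and $F:\H\to\H$ is bounded and Borel. The term \emph{strong solution} always has its probabilistic meaning: $X$ is adapted to the filtration of $\W$.

\subsubsection{Kolmogorov equations and feedback controls}
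Gautam and Mohan \cite{GM}, extending work of Barbu, Da Prato and Debussche \cite{BDD}, analysed the Kolmogorov operator $\NN_2$ of the uncontrolled system in $\mathrm{L}^2(\H,\eta)$, where $\eta$ is the invariant measure. They assume $\Tr(\A\Q)<\infty$ and a largeness condition on $\mu$ and $\alpha$. Their theory yields the resolvent of $\NN_2+(F,\sqrt{\Q}\D\,\cdot)$ for every bounded Borel $F$, and this is the Kolmogorov operator of \eqref{model}. It also solves a Hamilton--Jacobi--Bellman (HJB) equation, whose feedback is only known to be bounded and Borel.

The control problem in \cite{GM} is posed on a fixed probability space. A feedback therefore defines a control only if \eqref{model} can be solved for the given noise. Girsanov's theorem does not provide this, since it changes the noise; see \cite[Section 5.2]{FG} for the strong and weak formulations of this step. We ask whether \eqref{model} has a strong solution for every bounded Borel $F$.

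\subsubsection{Regularization by noise}
For non-degenerate additive noise in $\R^d$, the answer is positive by the theorems of Zvonkin \cite{Zv} and Veretennikov \cite{Ve}. For linear evolution equations perturbed by an irregular drift, H\"older drifts are treated in \cite{DF,ABGS}. Da Prato, Flandoli, Priola and R\"ockner \cite{DFPR} allow bounded Borel drifts, for cylindrical noise, almost every initial datum and $\Tr(\A^{-1+\delta})<\infty$. Gradient nonlinearities were added in \cite{DFRV}. These theorems do not cover the convective term of \eqref{model}.

The classical equations without strong solutions have a path-dependent drift (Tsirelson \cite{Ts}) or a rough diffusion coefficient (Barlow \cite{Ba}). Recent Markovian examples with additive noise use drifts of negative regularity \cite{HCR} or singular drifts in a critical class \cite{LZ}. In \cite{Sh}, uniqueness in law fails for evolution equations in which an unbounded operator acts on a H\"older drift. By contrast, \eqref{model} is Markovian, its noise is additive with injective covariance, and its feedback is bounded in the Cameron--Martin norm.

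\subsection{Difficulties, strategies and novelties}
Let $\Q=\A^{-s}$. We prove the following dichotomy.
\begin{itemize}
\item If $s>\frac52$, there is an arbitrarily small, bounded, H\"older continuous $F$, with values in an eight-dimensional space, such that \eqref{model} has no strong solution for any $x\in\H$ on any interval $[0,T]$ (Theorem \ref{main}).
\item If $1<s<\frac52$, then \eqref{model} has a pathwise unique strong solution for every bounded Borel $F$ and every $x\in\D(\A^{\theta/2})$ with $\theta>\max\{1,s-1\}$ (Theorem \ref{positive}).
\end{itemize}
The first statement is our main result: the analogue of Veretennikov's theorem is false for these fluids, including the Navier--Stokes equations at arbitrarily large viscosity. The second shows that $\frac52$ cannot be lowered. Since $\Tr(\A\Q)<\infty$ means $s>2$, both cases occur in the setting of \cite{GM}. The failure is caused by the wall. For the periodic Navier--Stokes equations, the second statement holds for all $s>1$ (Remark \ref{torus}).

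Here is the mechanism. Suppose that two flows are separated by a small push $h$ in finitely many modes. The projected nonlinearity does not vanish on $\partial\OO$, and the viscous term must cancel its trace. Consequently, linear functionals that probe a thin layer at the wall measure $h$ accurately. If $s>\frac52$, the noise that these \emph{sensors} receive directly tends to zero with the thickness of the layer. We form a lacunary series $U$ of exponentials of the sensors and take the feedback to be, essentially, the Kolmogorov operator applied to $U$. This is Zvonkin's transformation run backwards. By It\^o's formula, $h$ is close to a martingale in $\R^8$ with diffusion coefficient of size $|h|^\gamma$, where $\gamma<1$. This martingale escapes from the origin, however small the initial perturbation.

The relation at the wall is the non-local compatibility condition of Heywood--Rannacher \cite{HR} and Temam \cite{Te82}. Goodair \cite{Go} tests it against harmonic functions, as we do, to exclude \emph{analytically} strong solutions for transport noise, which is a different question. The use of a lacunary series is in the spirit of \cite{Ba}, and the escape from the origin is the splitting of trajectories known from Kraichnan's model \cite{BGK,LJR}.

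For the positive result, there is no explicit invariant measure with which to estimate second derivatives. We use Bismut's integration by parts to prove a dimension-free estimate of the type of Davie \cite{Da} along the linearized flow, and then extend it to adapted directions by a dyadic decomposition.

Three questions remain open: the endpoint $s=\frac52$, rougher initial data for $s<\frac52$, and whether the \emph{optimal} feedback of \cite{GM} can itself lack a strong solution for $s>\frac52$.

\subsection{Organization of the paper}
Sections \ref{sec2} and \ref{sec3} contain the functional and stochastic setting. Section \ref{sec4} constructs the sensors, and Section \ref{sec5} proves the main result. Section \ref{sec6} treats $s<\frac52$, and Section \ref{sec7} applies the results to infinite horizon control.

\section{Mathematical Formulation}\label{sec2}

\subsection{Function spaces and linear operator}
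Let $\mathcal V$ be the space of smooth, compactly supported, divergence-free fields on $\OO$. Let $\H$ be its closure in $\mathrm L^2(\OO;\R^2)$, with inner product $(\cdot,\cdot)$, norm $\|\cdot\|$ and orthogonal projection $\PH$. The Stokes operator $\A=-\PH\Delta$ has an orthonormal basis of eigenfunctions $e_k$, with eigenvalues $\lambda_k\asymp k$ \cite{Me}. We write $\Pi_\Lambda$ for the projection onto the modes with $\lambda_k\le\Lambda$, and
\[
\V_a=\D(\A^{a/2}),\qquad \|x\|_a=\|\A^{a/2}x\|,\qquad \V_{-a}=\V_a'.
\]
We use the following facts \cite{FM,Te}. The space $\V_a$ embeds in $\mathrm H^a(\OO)$ for $0\le a\le2$. We have $\V_1=\H\cap\mathrm H^1_0$, and $\V_a=\H\cap\mathrm H^a$ for $0\le a<\frac12$. The projection $\PH$ is bounded on $\mathrm H^a$ for $0\le a\le1$.

The spectral theorem gives $\|e^{-\mu t\A}x\|_b\le Ct^{-(b-a)/2}\|x\|_a$ for $b\ge a$. Hence, on time intervals of bounded length,
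\begin{equation}\label{conv}
\Big\|\int_{t_0}^{\cdot}e^{-\mu(\cdot-u)\A}\psi_u\d u\Big\|_{\mathrm C^c(\V_b)}\le C\sup_u\|\psi_u\|_a\quad\text{if }0\le c<1,\ 2c+b<a+2.
\end{equation}
By Gr\"onwall's inequality we also mean its weakly singular version \cite[Lemma 7.1.1]{He}.

\subsection{Bilinear and nonlinear operators}
Set
\[
\mathrm B(x)=\PH(x\cdot\nabla)x,\qquad\mathcal C(x)=\PH(|x|^{r-1}x),\qquad\GG(x)=\alpha x+\mathrm B(x)+\beta\mathcal C(x).
\]

\begin{lemma}\label{nonlin}
Let $1<\theta<\frac32$.
\begin{enumerate}
\item[(i)] $\GG:\V_\theta\to\V_{\theta-1}$ is Lipschitz on bounded sets.
\item[(ii)] $\GG:\V_\theta\to\H$ is differentiable, $\D\GG$ is Lipschitz on bounded sets, and $\|\D\GG(x)\|_{\mathcal L(\V_\theta,\H)}\le C(1+\|x\|_\theta^2)$.
\item[(iii)] $\GG:\V_2\to\H\cap\mathrm H^1$ is Lipschitz on bounded sets.
\end{enumerate}
\end{lemma}
\begin{proof}
The spaces $\mathrm H^\theta$ and $\mathrm H^2$ are algebras, and $\mathrm B(x)=\PH\nabla\cdot(x\otimes x)$. This handles $\mathrm B$. The map $y\mapsto|y|^{r-1}y$ on $\R^2$ has a locally Lipschitz derivative of at most quadratic growth. So the composition operator has the same property on $\mathrm L^\infty$, and it is Lipschitz on bounded sets from $\mathrm H^1\cap\mathrm L^\infty$ to $\mathrm H^1$. This handles $\mathcal C$.
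\end{proof}

\section{Stochastic convective Brinkman--Forchheimer equations}\label{sec3}

In this section, $\Q e_k=q_ke_k$ with $0<q_k\le C\lambda_k^{-s}$ for some $s>1$. Filtrations satisfy the usual conditions. We regard $\W$ as a random element of $\mathrm C([0,T];\R^{\mathbb N})$.

\subsection{Abstract formulation}
The projected form of \eqref{model} is
\begin{equation}\label{CL}
\d X+[\mu\A X+\GG(X)]\d t=\sqrt\Q F(X)\d t+\sqrt\Q\,\d\W,\qquad X_0=x\in\H.
\end{equation}

\begin{definition}
A \emph{solution} on $[0,T]$ is a pair $(X,\W)$ on some stochastic basis, where $\W$ is a cylindrical Wiener process, $X$ is adapted with paths in $\mathrm C([0,T];\H)\cap\mathrm L^2(0,T;\V_1)$, and \eqref{CL} holds in $\V_{-1}$. It is \emph{strong} if $X$ is adapted to the completed filtration of $\W$. \emph{Pathwise uniqueness} means that two solutions with the same basis and the same $\W$ coincide.
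\end{definition}

For $F=0$, there is a pathwise unique strong solution (\cite[Theorem 3.7]{Mo}, and \cite{MS} for $\beta=0$). We call it the \emph{free solution} and denote it by $Y$. Its Kolmogorov operator is
\[
\NN_0\varphi(x)=\tfrac12\Tr[\Q\D^2\varphi(x)]-(\mu\A x+\GG(x),\D\varphi(x)).
\]

\begin{lemma}\label{girsanov}
Let $F$ be Borel with $\|F\|\le R$. Then \eqref{CL} has a solution, and the law of $(X,\W)$ is unique. The laws of $X$ and $Y$ on $[0,T]$ are equivalent, and for Borel path functionals $\Phi\ge0$,
\begin{equation}\label{gir}
\E\Phi(X)\le e^{R^2T/2}\big(\E\Phi(Y)^2\big)^{1/2}.
\end{equation}
The bound \eqref{gir} also holds if $F(X)$ is replaced by a progressive process bounded by $R$. Finally, \eqref{CL} has a strong solution if and only if pathwise uniqueness holds.
\end{lemma}
\begin{proof}
The process $\widetilde\W=\W+\int F(X)\d t$ is a Wiener process under an equivalent measure $\widetilde\P$, and $X$ is the free solution driven by it. Moreover, $\d\P/\d\widetilde\P=\exp(\int(F(X),\d\widetilde\W)-\frac12\int\|F(X)\|^2\d t)$ has second moment at most $e^{R^2T}$. This gives uniqueness in law, equivalence and \eqref{gir}. Reversing the construction gives existence.

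If $X=\mathscr S(\W)$ for one solution, then the same holds for all, by uniqueness of the joint law (cf.\ \cite{Ch}). The converse is the Yamada--Watanabe theorem \cite{RSZ}.
\end{proof}

\subsection{Regularity and irreducibility}
The next two facts are standard in nature. We include the proofs for our range of parameters.

\begin{lemma}\label{reg}
Every solution of \eqref{CL} belongs almost surely to $\mathrm C^c([t_0,T];\V_b)$ whenever $t_0>0$, $0\le c<\frac12$ and $2c+b<\min\{s,\frac52\}$. If $x\in\V_\theta$ with $1<\theta<\min\{s,\frac32\}$, then also $X\in\mathrm C([0,T];\V_\theta)$.
\end{lemma}
\begin{proof}
By Lemma \ref{girsanov}, we may take $F=0$. The convolution $z_t=\int_0^te^{-\mu(t-u)\A}\sqrt\Q\,\d\W_u$ satisfies $\E\|z_t-z_u\|_b^2\le C|t-u|^{2c}\sum_kq_k\lambda_k^{b+2c-1}$. Being Gaussian, it lies in $\mathrm C^c([0,T];\V_b)$ for $c<\frac12$ and $2c+b<s$. In particular, it is bounded in $\V_1\cap\mathrm L^\infty$.

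Fix a path and let $v=X-z$, so that $v'+\mu\A v+\GG(v+z)=0$. Since $v$ is bounded in $\H$, Agmon's inequality and $\|y\|_{\mathrm L^6}^3\le C\|y\|\|y\|_1^2$ give
\[
\|\GG(v+z)\|\le C(1+\|\A v\|^{1/2})(1+\|v\|_1).
\]
Hence $\frac{\d}{\d t}\|v\|_1^2\le C(1+\|v\|_1^2)^2$. This estimate is justified by Galerkin approximation and uniqueness of energy solutions. As $v\in\mathrm L^2(0,T;\V_1)$, the path $v$ is bounded in $\V_1$ after any time at which it lies in $\V_1$.

After such a time, $\GG(X)$ is bounded in $\V_{-1/4}$, because $\V_{1/4}\subset\mathrm L^{8/3}$. By \eqref{conv}, $X$ is continuous in $\V_\theta$ for all $\theta<\min\{s,\frac32\}$ at positive times, and also at $t=0$ if $x\in\V_\theta$ and $\theta>1$. Lemma \ref{nonlin}(i) and a second use of \eqref{conv} finish the proof.
\end{proof}

\begin{lemma}\label{irr}
For $x_*\in\mathcal V$, $0<t_0\le T$ and $\delta>0$, every solution of \eqref{CL} satisfies $\P(\|X_{t_0}-x_*\|<\delta)>0$.
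\end{lemma}
\begin{proof}
By equivalence of laws, it suffices to treat one bounded feedback. Take
\[
F(y)=-\mu\Lambda\Q^{-1/2}\Pi_\Lambda(y-x_*)\mathbf 1_{\{\|y-x_*\|\le N\}}.
\]
Put $w=X-x_*$, and let $\tau$ be the first time that $\|w\|\ge N$. Monotonicity of $\mathcal C$ gives $\langle\GG(X)-\GG(x_*),w\rangle\ge-\|\nabla x_*\|_{\mathrm L^\infty}\|w\|^2$. So, up to time $\tau$,
\[
\d\|w\|^2\le[-(2\mu\Lambda-C)\|w\|^2+C]\d t+2(w,\sqrt\Q\,\d\W),
\]
with $C$ independent of $\Lambda$ and $N$. For large $\Lambda$, it follows that $\P(\tau\le t_0)\le C/N^2$. Also $\E[\|w_{t_0}\|^2;\tau>t_0]\to0$ as $\Lambda\to\infty$. Choose $N$ and $\Lambda$ large.
\end{proof}

\section{Some Auxiliary Results}\label{sec4}

In this section and the next, we assume that for some $C_0>1$,
\begin{equation}\label{HQ}
\Q e_k=q_ke_k,\qquad C_0^{-k}\le q_k\le C_0\lambda_k^{-s},\qquad s>\tfrac52 .
\end{equation}
This includes $\Q=\A^{-s}$. We fix $\sigma$ with $\frac12<\sigma<\min\{s-2,\frac23\}$.

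\subsection{The trace of the nonlinearity}
Write $\ii=\sqrt{-1}$. For $i=1,\dots,8$, define real harmonic polynomials by $p_i+\ii\tilde p_i=(\xi_1+\ii\xi_2)^{i+1}$. Let $\boldsymbol n$ be the outward normal and $\boldsymbol t$ its rotation by $\pi/2$, so that $\partial_{\boldsymbol n}p_i=\partial_{\boldsymbol t}\tilde p_i$. Put
\begin{align*}
\tau_i(f)&=\int_{\partial\OO}\tilde p_i\,f\cdot\boldsymbol t\qquad(f\in\mathrm H^1),\\
\Gamma_i(x)&=-\int_\OO\nabla^2p_i(x,x)\,\d\xi+\beta\int_\OO|x|^{r-1}x\cdot\nabla p_i\,\d\xi .
\end{align*}
The derivative $\D\Gamma_i$ is Lipschitz on bounded sets of $\V_{5/4}\subset\mathrm L^\infty$. For fixed $k\in\mathrm L^\infty$, the map $x\mapsto\D\Gamma_i(x)k$ is defined and continuous on $\H$, because $r\le3$.

\begin{lemma}\label{trace}
We have $\tau_i(\GG(x))=\Gamma_i(x)$ for $x\in\V_2$. Moreover, there are $x_*\in\mathcal V$, $k_0\in\mathbb N$ and a linear map $L:\R^8\to\mathrm{span}\{e_1,\dots,e_{k_0}\}$ such that the matrix defined by
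\[
(M(x)h)_i=\D\Gamma_i(x)Lh,\qquad x\in\H,\ h\in\R^8,
\]
satisfies $M(x_*)=I$. In particular, $L$ is injective.
\end{lemma}
\begin{proof}
For $f\in\mathrm H^1_0$, write $\PH f=f-\nabla\pi$ with $\pi\in\mathrm H^2$. Integration by parts along $\partial\OO$ and Green's formula give
\[
\tau_i(\PH f)=-\int_{\partial\OO}\tilde p_i\,\partial_{\boldsymbol t}\pi=\int_{\partial\OO}\pi\,\partial_{\boldsymbol n}p_i=\int_\OO\nabla\pi\cdot\nabla p_i=\int_\OO f\cdot\nabla p_i .
\]
For $x\in\V_2$, the field $f=\alpha x+(x\cdot\nabla)x+\beta|x|^{r-1}x$ lies in $\mathrm H_0^1$. The first claim follows.

Next let $B\subset\OO$ be a ball. We claim that the vectors $(\D\Gamma_i(u)u)_{i\le8}$, for $u\in\mathcal V$ supported in $B$, span $\R^8$. Otherwise, some nontrivial combination $p$ of the $p_i$ satisfies
\[
-2\int\nabla^2p(u,u)+r\beta\int|u|^{r-1}u\cdot\nabla p=0
\]
for all such $u$. Adding the same identity for $-u$ yields $\int\nabla^2p(u,u)=0$. Take $u(\xi)=Nu_0(N^{-1}(\xi-\xi_0)/\delta)$, where $\xi_0\in B$, $N$ is an invertible matrix, and $u_0$ is a smooth compactly supported circular flow with $\int u_0\otimes u_0=I$. Letting $\delta\to0$, we get $\nabla^2p(\xi_0):NN^{\top}=0$ for all such $N$. So $\nabla^2p=0$ on $B$, which is impossible.

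We can therefore choose $u_1,\dots,u_8\in\mathcal V$ successively, supported in disjoint balls, so that the matrix $(\D\Gamma_i(u_j)u_j)$ is invertible. For $x_*=\sum_ju_j$, it equals $(\D\Gamma_i(x_*)u_j)$. This last matrix stays invertible if each direction $u_j$ is replaced by $\Pi_\Lambda u_j$ with $\Lambda$ large. A change of basis gives $L$.
\end{proof}

We write $P_0$ for the projection onto $\mathrm{span}\{e_1,\dots,e_{k_0}\}$.

\subsection{Sensors at the wall}

\begin{lemma}\label{sensor}
For $i\le8$ and all small $\delta>0$, there is $\ell_i^\delta\in\V_2$ such that
\[
P_0\ell_i^\delta=0,\qquad\|\ell_i^\delta\|_2\le C\delta^{-25/2},\qquad\|\sqrt\Q\,\ell_i^\delta\|\le C\delta^{\sigma-1/2}.
\]
Moreover, whenever $w\in\V_2$, $g\in\H\cap\mathrm H^1$ and $\mu\A w+g\in\V_\sigma$,
\[
|(\ell_i^\delta,w)-\tau_i(g)|\le C\delta^{\sigma-1/2}\big(\|g\|_{\mathrm H^1}+\|\mu\A w+g\|_\sigma\big).
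\]
\end{lemma}
\begin{proof}
Define $m^\delta\in\H$ by averaging over a collar:
\[
(m^\delta,f)=\frac1\delta\int_0^\delta\!\!\int_{\partial\OO}\tilde p_i(y)\,\boldsymbol t(y)\cdot f(y-a\boldsymbol n(y))\,\d y\,\d a,\qquad f\in\H.
\]
The Cauchy--Schwarz inequality in normal coordinates gives $\|m^\delta\|\le C\delta^{-1/2}$ and
\[
|(m^\delta,f)-\tau_i(f)|\le C\delta^{1/2}\|f\|_{\mathrm H^1},\qquad f\in\H\cap\mathrm H^1.
\]
Since $\tau_i$ vanishes on $\V_1$, we get $\|m^\delta\|_{-1}\le C\delta^{1/2}$. By interpolation, $\|m^\delta\|_{-\sigma}\le C\delta^{\sigma-1/2}$.

Put $m=(\Pi_{\delta^{-6}}-P_0)m^\delta$ and $\ell_i^\delta=-\mu\A m$. The first three properties follow, since $\|\sqrt\Q\A m\|\le C\|m\|_{2-s}\le C\|m\|_{-\sigma}$.

We also have $\|P_0m^\delta\|\le C\delta^{1/2}$ and $\|g-\Pi_{\delta^{-6}}g\|\le\delta^{3/4}\|g\|_{1/4}\le C\delta^{3/4}\|g\|_{\mathrm H^1}$. Thus $|(m,g)-\tau_i(g)|\le C\delta^{1/4}\|g\|_{\mathrm H^1}$. The last claim follows from
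\[
(\ell_i^\delta,w)=(m,g)-(m,\mu\A w+g).\qedhere
\]
\end{proof}

\subsection{Response to a finite-dimensional push}
For paths on $[t_0,t]$, we denote by $[\,\cdot\,]_t$ the $\frac13$-H\"older seminorm, indicating the target space when it is not $\R^8$. We also set
\[
\mathscr X_t=\mathrm C^{5/12}([t_0,t];\V_{5/4})\cap\mathrm C([t_0,t];\V_2).
\]
The next lemma is deterministic.

\begin{lemma}\label{response}
Let $\bar t=t-t_0\le1$. Let $X,X'$ have norm at most $K$ in $\mathscr X_t$, with $X_{t_0}=X'_{t_0}$. Suppose that $w=X'-X$ and $g=\GG(X')-\GG(X)$ satisfy
\begin{equation}\label{weq}
\d w+(\mu\A w+g)\d u=L\,\d h\quad\text{on }[t_0,t],
\end{equation}
where $h_{t_0}=0$ and $[h]_t<\infty$. Then
\begin{align}
[w-Lh]_{t,\V_{5/4}}&\le C_K\bar t^{\,1/3}[h]_t,\label{ra}\\
\|w_t\|_2+\|g_t\|_{\mathrm H^1}+\|\mu\A w_t+g_t\|_\sigma&\le C_K[h]_t,\label{rb}\\
|\tau_i(g_t)-(M(X_{t_0})h_t)_i|&\le C_K\bar t^{\,2/3}[h]_t.\label{rc}
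\end{align}
\end{lemma}
\begin{proof}
The function $v=w-Lh$ solves $v'+\mu\A v=\psi$ with $v_{t_0}=0$, where $\psi=-\mu\A Lh-g$. Lemma \ref{nonlin}(ii) gives $\|\psi\|\le C_K(|h|+\|v\|_{5/4})$. By Gr\"onwall's inequality,
\[
\sup\|\psi\|\le C_K\sup|h|\le C_K\bar t^{\,1/3}[h]_t.
\]
Now \eqref{conv} gives \eqref{ra}, since $\frac23+\frac54<2$.

From $g=\int_0^1\D\GG(X+\vartheta w)w\,\d\vartheta$ and Lemma \ref{nonlin}(ii), we obtain $[\psi]_{t,\H}\le C_K[h]_t$. Moreover, $\psi_{t_0}=0$ and
\[
-(\mu\A w_t+g_t)=\psi_t-\mu\A v_t=e^{-\mu\bar t\A}\psi_t+\int_{t_0}^t\mu\A e^{-\mu(t-u)\A}(\psi_t-\psi_u)\d u.
\]
Since $\sigma/2<\frac13$, the right-hand side is bounded in $\V_\sigma$ by $C_K[h]_t$. This also bounds $\|w_t\|_2$, and then $\|g_t\|_{\mathrm H^1}$ by Lemma \ref{nonlin}(iii). So \eqref{rb} holds.

Finally, $\tau_i(g_t)=\Gamma_i(X'_t)-\Gamma_i(X_t)$ by Lemma \ref{trace}. This differs from $\D\Gamma_i(X_{t_0})Lh_t$ by at most $C_K(\bar t^{\,5/12}\|w_t\|_{5/4}+\|v_t\|_{5/4})$. Together with \eqref{ra}, this gives \eqref{rc}.
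\end{proof}

\section{Non-existence of strong solutions: Main result}\label{sec5}

\begin{theorem}\label{main}
Let $\mu>0$, $\alpha,\beta\ge0$ and $r\in\{1,2,3\}$. Assume \eqref{HQ}, for instance $\Q=\A^{-s}$ with $s>\frac52$. Then there are an exponent $\vartheta_0\in(0,1)$, an eight-dimensional subspace $E\subset\H$, and maps $F\in\mathrm C_b^{\vartheta_0}(\H;E)$ of arbitrarily small norm with the following property. For every $x\in\H$ and every $T>0$, equation \eqref{CL} has no strong solution on $[0,T]$, and pathwise uniqueness fails.
\end{theorem}

\begin{proof}
We proceed in five steps.

\smallskip\noindent\textbf{Step 1:} \emph{Construction of the feedback.}
Let
\[
\kappa=\tfrac1{800}(\sigma-\tfrac12)<\tfrac1{4800},\qquad\gamma=1-\kappa,\qquad d_n=\varrho^n,\qquad\delta_n=d_n^{1/200}.
\]
We use indices $\nu=(n,i,j)$ with $n\ge n_0$, $1\le i\le8$ and $1\le j\le4$. The integers $k(\nu)=k_0+32n+8j+i$ are distinct. By \eqref{HQ}, we can fix $\varrho\in(0,1)$ so small that $q_{k(\nu)}^{-1/2}\le Cd_n^{-\kappa/2}$. The integer $n_0$ will be chosen large, and the constants in this step do not depend on it. Set
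\[
\ell_\nu=\ell_i^{\delta_n}+d_n^{2\kappa}q_{k(\nu)}^{-1/2}e_{k(\nu)}.
\]
The second term gives each sensor its own Brownian motion, which dominates the noise in the first term. Indeed, $\delta_n^{\sigma-1/2}=d_n^{4\kappa}$, so Lemma \ref{sensor} yields
\begin{equation}\label{ell}
\begin{gathered}
P_0\ell_\nu=0,\qquad\|\ell_\nu\|_2\le Cd_n^{-1/16},\qquad\|\ell_\nu-\ell_i^{\delta_n}\|\le Cd_n^{3\kappa/2},\\
\sqrt\Q\,\ell_\nu=d_n^{2\kappa}(e_{k(\nu)}+y_\nu),\qquad\|y_\nu\|\le Cd_n^{2\kappa}.
\end{gathered}
\end{equation}

Identify $\R^8$ with $\mathbb C^4$, with complex basis $\mathbf e_1,\dots,\mathbf e_4$. Define
\[
U=\sum_\nu U_\nu,\qquad U_\nu(x)=d_n^{2-3\kappa}\exp\big(\ii(\ell_\nu,x)/d_n\big)\mathbf e_j .
\]
The $\mathrm C_b^{1,4/5}(\H)$-norm of $U_\nu$ is at most $Cd_n^{2-3\kappa}(d_n^{-17/16})^{9/5}\le Cd_n^{1/20}$. So $U\in\mathrm C_b^{1,4/5}(\H;\R^8)$, with norm tending to zero as $n_0\to\infty$.

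With $\Pi^n=\Pi_{d_n^{-2/5}}$, put $f=\sum_\nu f_\nu$, where
\[
f_\nu(x)=-\bigg[\frac{\|\sqrt\Q\,\ell_\nu\|^2}{2d_n^2}+\frac{\ii}{d_n}\Big(\mu(\A\ell_\nu,x)+(\ell_\nu,\GG(\Pi^nx))\Big)\bigg]U_\nu(x).
\]
Without $\Pi^n$, this would be $\NN_0U_\nu$. We have $\|\Pi^nx\|_{5/4}\le d_n^{-1/4}\|x\|$. By Lemma \ref{nonlin}(ii), on each ball of $\H$,
\[
|f_\nu|\le C\big(d_n^\kappa+d_n^{1-3\kappa-1/16-3/4}\big)\le Cd_n^\kappa,\qquad\mathrm{Lip}(f_\nu)\le Cd_n^{-2}.
\]
Let $\chi$ be a Lipschitz cut-off on $\H$, equal to $1$ for $\|x-x_*\|\le2$ and to $0$ for $\|x-x_*\|\ge3$. We define
\begin{equation}\label{Fdef}
F=\Q^{-1/2}L(\chi f),\qquad E=\Q^{-1/2}L\R^8.
\end{equation}
By interpolation, the series for $F$ converges in $\mathrm C_b^{\vartheta_0}(\H;E)$ with $\vartheta_0=\kappa/4$. Its norm tends to zero as $n_0\to\infty$.

The remainder $\mathcal R=\sum_\nu(f_\nu-\NN_0U_\nu)$ is Lipschitz on bounded sets of $\V_2$. Indeed, $\|x-\Pi^nx\|_{5/4}\le d_n^{3/20}\|x\|_2$. So on such a set, the map $\GG-\GG\circ\Pi^n$ into $\H$ has supremum and Lipschitz constant at most $Cd_n^{3/20}$. The $\nu$-th term of $\mathcal R$ therefore has Lipschitz constant at most
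\[
Cd_n^{1-3\kappa}d_n^{-1/16}d_n^{3/20}d_n^{-17/16}=Cd_n^{1/40-3\kappa},
\]
which is summable.

For $z\in\R^8$, let
\[
\rho(z)^2=\sum_{n\ge n_0}\sum_{i=1}^8d_n^{2\gamma}|e^{\ii z_i/d_n}-1|^2.
\]
There are $c_1,C_1>0$, depending only on $\varrho$ and $\kappa$, such that for $|z|\le d_{n_0}$ and $a\geq0$,
\begin{equation}\label{rho}
c_1|z|^\gamma\le\rho(z)\le C_1|z|^\gamma,\qquad\Big(8\sum_nd_n^{2\gamma}\min\{2,a/d_n\}^2\Big)^{1/2}\le C_1a^\gamma.
\end{equation}
The upper bounds are geometric sums. For the lower bound, keep only the $n$ with $\varrho d_n<|z|\le d_n$.

Fix $\e_0\in(0,\frac14]$ with $C_1(5\e_0)^\gamma\le c_1/100$. Then fix $n_0$ so large that $F$ is as small as desired and $\|\D U\|_\infty\|L\|\le\e_0$. Finally, let
\[
\mathcal U=\{y\in\H:\|y-x_*\|<1,\ \|M(y)-I\|<\e_0\}.
\]
This is an open neighbourhood of $x_*$ in $\H$.

\smallskip\noindent\textbf{Step 2:} \emph{Two solutions with nearby noises.}
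Fix $x$ and $T$. Suppose, for a contradiction, that $X=\mathscr S(\W)$ is a strong solution on $[0,T]$, with $\mathscr S$ Borel. Let $t_0=T/2$, and let $\overline\W$ be an independent copy of $\W$. We work with the filtration of $(\W,\overline\W)$.

Put $L_0=\Q^{-1/2}L$ and $O_\e=I-\frac{\e^2}2L_0L_0^*$, for small $\e>0$. Define $\W'=\W$ on $[0,t_0]$ and
\[
\d\W'=O_\e\,\d\W+(I-O_\e^2)^{1/2}\d\overline\W\quad\text{on }[t_0,T].
\]
Then $\W'$ is a cylindrical Wiener process. After $t_0$, the difference $\W'-\W$ has covariance $2(I-O_\e)=\e^2L_0L_0^*$. Hence $\W'-\W=\e L_0B$, where $B$ is a standard Brownian motion in $\R^8$ started at time $t_0$. It depends only on $P_0\W$ and $P_0\overline\W$.

The process $X'=\mathscr S(\W')$ solves \eqref{CL} with noise $\W'$. It equals $X$ on $[0,t_0]$, by adaptedness. As $\e\to0$, we have $\W'\to\W$ almost surely, while the law of $\W'$ stays fixed. Lusin's theorem applied to $\mathscr S$ gives
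\begin{equation}\label{lusin}
\sup_{t\le T}\|X'_t-X_t\|\to0\quad\text{in probability}.
\end{equation}
We shall contradict this.

By Lemma \ref{irr}, $p_0=\P(X_{t_0}\in\mathcal U)>0$. By Lemma \ref{reg}, there is $K$ with $\P(\|X\|_{\mathscr X_T}\ge K)\le p_0/8$. The same bound holds for $X'$, which has the same law.

The difference $w=X'-X$ satisfies \eqref{weq} with
\[
h_t=\e B_t+\int_{t_0}^t[(\chi f)(X'_u)-(\chi f)(X_u)]\d u.
\]
Since $P_0\ell_\nu=0$, neither the feedback nor $\W'-\W$ appears in the differentials of $(\ell_\nu,X)$ and $(\ell_\nu,X')$. Apply It\^o's formula to each $U_\nu$ and sum. As long as $\chi=1$ along both paths, we obtain
\begin{equation}\label{hZ}
h_t=Z_t+U(X'_t)-U(X_t)+\int_{t_0}^t[\mathcal R(X'_u)-\mathcal R(X_u)]\d u,
\end{equation}
where
\[
Z_t=\e B_t-\int_{t_0}^t\Sigma_u\,\d\W_u,\qquad\Sigma_u=[\D U(X'_u)-\D U(X_u)]\sqrt\Q .
\]
As $\Sigma_uP_0=0$, the continuous martingale $Z$ has covariance rate $\mathfrak a_t=\e^2I+\Sigma_t\Sigma_t^*$.

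\smallskip\noindent\textbf{Step 3:} \emph{The covariance of $Z$.}
Write $\bar t=t-t_0$. In this step, assume that $X_{t_0}\in\mathcal U$, that both paths have norm at most $K$ in $\mathscr X_t$, and that $\bar t\le T_K$. Here $T_K\in(0,1]$ is small and independent of $\e$. Then $\chi=1$ along both paths.

Write $U(X')-U(X)=\int_0^1\D U(X+\vartheta w)w\,\d\vartheta$. The path $\D U(X+\vartheta w)$ is $\frac13$-H\"older with constant $C_K$, because $\frac45\cdot\frac5{12}=\frac13$. Hence \eqref{hZ}, \eqref{ra} and \eqref{rb} give
\[
[h-Z]_t\le(\e_0+C_K\bar t^{\,1/3})[h]_t,\qquad|h_t-Z_t|\le\e_0|h_t|+C_K\bar t^{\,2/3}[h]_t.
\]
The seminorm $[h]_t$ is finite by the definition of $h$. So for $T_K$ small,
\begin{equation}\label{hclose}
[h]_t\le2[Z]_t,\qquad|h_t-Z_t|\le2\e_0|Z_t|+C_K\bar t^{\,2/3}[Z]_t.
\end{equation}
Combining this with Lemmas \ref{sensor} and \ref{response}, with \eqref{ell}, and with $\|M(X_{t_0})-I\|<\e_0$, we find that each sensor measures a coordinate of $Z$:
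\begin{equation}\label{read}
|(\ell_\nu,w_t)-(Z_t)_i|\le4\e_0|Z_t|+C_K\big(\bar t^{\,2/3}+d_n^{3\kappa/2}\big)[Z]_t .
\end{equation}
In particular, $|(\ell_\nu,w_t)|\le C_K[Z]_t$.

By \eqref{ell},
\[
\Sigma_t=\sum_\nu\ii\,d_n^\gamma\,e^{\ii(\ell_\nu,X_t)/d_n}\big(e^{\ii(\ell_\nu,w_t)/d_n}-1\big)\,(e_{k(\nu)}+y_\nu,\,\cdot\,)\,\mathbf e_j .
\]
Split this as $\Sigma^0_t+\Sigma_t^1$, according to the terms $e_{k(\nu)}$ and $y_\nu$. Then
\begin{equation}\label{S1}
\|\Sigma^1_t\|_{\HS}\le C_K[Z]_t\sum_nd_n^{\gamma-1+2\kappa}\le C_K[Z]_t.
\end{equation}
The vectors $e_{k(\nu)}$ are orthonormal. So $\Sigma_t^0\Sigma_t^{0*}$ is block diagonal with respect to the four planes $\mathbb C\mathbf e_j$, and its $j$-th block has trace
\[
\rho_j^2=\sum_{n,i}d_n^{2\gamma}\big|e^{\ii(\ell_{(n,i,j)},w_t)/d_n}-1\big|^2.
\]
Thus $\|\Sigma^0_t\|_{\HS}^2=\sum_j\rho_j^2$ and $\|\Sigma^0_t\|\le\max_j\rho_j$. By \eqref{read}, \eqref{rho} and Minkowski's inequality,
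\begin{equation}\label{rhoj}
|\rho_j-\rho(Z_t)|\le C_1\big(4\e_0|Z_t|+C_K\bar t^{\,2/3}[Z]_t\big)^\gamma+C_K[Z]_t .
\end{equation}
For the last term, we used $\sum_nd_n^{2(\gamma-1)+3\kappa}=\sum_nd_n^\kappa<\infty$.

\smallskip\noindent\textbf{Step 4:} \emph{A stopping rule.}
Let $a_0\in(0,d_{n_0}]$ be small and independent of $\e$, with $a_0^{3\kappa/2}<\min\{T_K,T/2\}$. Take $\e$ so small that $a_\e=\e^{1/\gamma}<a_0$. Set
\[
Z_t^*=\max\Big\{a_\e,\sup_{t_0\le u\le t}|Z_u|\Big\},\qquad t(a)=\inf\{t\ge t_0:|Z_t|=a\}.
\]
If $X_{t_0}\notin\mathcal U$, let $\zeta=t_0$. Otherwise, let $\zeta$ be the infimum of the times $t\ge t_0$ at which one of the following occurs:
\begin{enumerate}
\item[(a)] $Z^*_t\ge a_0$;
\item[(b)] $\max\{\|X\|_{\mathscr X_t},\|X'\|_{\mathscr X_t}\}\ge K$;
\item[(c)] $t\ge t(a_\e)$ and $|Z_t|\le(Z_t^*)^{1+\kappa/10}$;
\item[(d)] $\bar t\ge(Z^*_t)^{3\kappa/2}$;
\item[(e)] $[Z]_t\ge(Z_t^*)^{1-4\kappa/5}$.
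\end{enumerate}
Then $\zeta$ is a stopping time, and $\zeta<T$ by (a) and (d). For $t<\zeta$, Step 3 applies, and
\begin{equation}\label{small}
\bar t^{\,2/3}[Z]_t\le(Z^*_t)^{1+\kappa/5},\qquad[Z]_t\le(Z_t^*)^{\gamma+\kappa/5}.
\end{equation}
By \eqref{rho}, \eqref{S1} and \eqref{rhoj},
\begin{equation}\label{upper}
8\e^2\le\Tr\mathfrak a_t\le C_K(Z_t^*)^{2\gamma}\qquad(t_0\le t<\zeta).
\end{equation}

Suppose in addition that $t\ge t(a_\e)$. Since (c) has not occurred, the two quantities in \eqref{small} are at most $a_0^{\kappa/10}|Z_t|$ and $a_0^{\kappa/10}|Z_t|^\gamma$, respectively. For small $a_0$, our choice of $\e_0$ then bounds the right-hand sides of \eqref{S1} and \eqref{rhoj} by $\rho(Z_t)/50$. Consequently,
\[
\|\Sigma_t\|_{\HS}\ge1.94\,\rho(Z_t),\qquad\|\Sigma_t\|\le1.04\,\rho(Z_t).
\]
Since $1.94^2>3\cdot1.04^2$, we obtain
\begin{equation}\label{iso}
\Tr\mathfrak a_t\ge3\|\mathfrak a_t\|,\qquad\Tr\mathfrak a_t\ge c_1^2|Z_t|^{2\gamma}\qquad(t(a_\e)\le t<\zeta).
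\end{equation}

\smallskip\noindent\textbf{Step 5:} \emph{Escape from the origin.}
The processes in (a), (c), (d) and (e) are continuous; for (e), this holds because $Z$ is H\"older of every order below $\frac12$. So if $X_{t_0}\in\mathcal U$ and both paths have norm less than $K$ in $\mathscr X_T$, one of these four conditions holds at time $\zeta$. We show that (c), (d) and (e) are unlikely.

Fix a dyadic level $a=2^ma_\e\le a_0$, with $m\ge0$. For each of the three conditions, we bound the probability that it holds at time $\zeta$ and that $Z^*_\zeta\in[a,2a)$.

\emph{Condition} (c). The drift of $1/|Z_t|$ is
\[
\frac1{2|Z_t|^3}\bigg(\frac{3(\mathfrak a_tZ_t,Z_t)}{|Z_t|^2}-\Tr\mathfrak a_t\bigg).
\]
By \eqref{iso}, $1/|Z|$ is a bounded supermartingale between $t(a)$ and $\zeta$, and it starts from $1/a$. The probability in question is therefore at most $(2a)^{1+\kappa/10}/a\le Ca^{\kappa/10}$.

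\emph{Condition} (d). Apply optional stopping to the martingale $|Z_t|^2-\int_{t_0}^t\Tr\mathfrak a_u\d u$. By \eqref{upper},
\[
\E[\zeta\wedge t(a_\e)-t_0]\le a_\e^2/\e^2=a_\e^{2\kappa}.
\]
For each dyadic level $a'$, \eqref{iso} and the rule (c) give
\[
\E[\zeta\wedge t(2a')-\zeta\wedge t(a')]\le C(a')^{2-2\gamma(1+\kappa/10)}\le C(a')^{9\kappa/5}.
\]
Summing over $a'\le a$, we get $\E[\zeta\wedge t(2a)-t_0]\le Ca^{9\kappa/5}$. By Markov's inequality, the probability is at most $Ca^{3\kappa/10}$.

\emph{Condition} (e). The martingale $Z$ stopped at $\zeta\wedge t(2a)$ has bracket rate at most $C_Ka^{2\gamma}$. It is constant after time $t_0+(2a)^{3\kappa/2}$. By the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion, the expectation of its $\frac13$-H\"older seminorm is at most
\[
C_Ka^\gamma(a^{3\kappa/2})^{1/6}=C_Ka^{1-3\kappa/4}.
\]
So the probability is at most $C_Ka^{\kappa/20}$.

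The sum of these bounds over all levels is at most $C_Ka_0^{\kappa/20}$, uniformly in $\e$. We choose $a_0$ so that this is at most $p_0/4$. Then, with probability at least $p_0/2$, the hypotheses of Step 3 hold at time $\zeta$ and $|Z_\zeta|=a_0$. On this event, \eqref{ra}, \eqref{hclose}, \eqref{small} and the injectivity of $L$ give
\[
\|w_\zeta\|\ge\|Lh_\zeta\|-C_Ka_0^{1+\kappa/5}\ge c\,a_0,
\]
provided $a_0$ is small. The numbers $c,a_0,p_0>0$ do not depend on $\e$. This contradicts \eqref{lusin}.

Hence there is no strong solution. By Lemma \ref{girsanov}, pathwise uniqueness fails.
\end{proof}

\section{Strong solvability below the threshold}\label{sec6}

\begin{theorem}\label{positive}
Let $\mu>0$, $\alpha,\beta\ge0$, $r\in\{1,2,3\}$ and $\Q=\A^{-s}$ with $1<s<\frac52$. Let $F:\H\to\H$ be bounded and Borel, and let $x\in\V_\theta$ for some $\theta>\max\{1,s-1\}$. Then \eqref{CL} has a pathwise unique strong solution on every interval $[0,T]$. In particular, this holds for almost every $x$ with respect to any invariant measure of the free equation.
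\end{theorem}

Decreasing $\theta$ if necessary, we assume
\begin{equation}\label{theta}
\max\{1,s-1\}<\theta<\min\{s,\tfrac32\}.
\end{equation}
Such a $\theta$ exists exactly when $1<s<\frac52$. We write $S=\A^{-s/2}$, which is an isometry from $\H$ onto $\V_s$.

\subsection{An approximated problem}
On $\H_n=\mathrm{span}\{e_1,\dots,e_n\}$, consider
\begin{equation}\label{fd}
\d X+[\mu\A X+b(X)]\d t=SF(X)\d t+S\,\d\W .
\end{equation}
Here $\W$ is a standard Brownian motion in $\H_n$, $b,F\in\mathrm C_b^\infty(\H_n;\H_n)$, $\|F\|\le R$, and
\begin{equation}\label{Hb}
\|\D b(x)k\|_{\theta-1}\le K\|k\|_\theta,\qquad\|\D^2b(x)(k,k')\|_{\theta-3/2}\le K\|k\|_\theta\|k'\|_\theta .
\end{equation}
In this subsection, constants depend only on $s,\theta,\mu,\lambda_1,K,R,T$. They depend neither on $n$ nor on the derivatives of $F$. From \eqref{theta}, we use only $0<s-\theta<1$. Let $Y$ and $P_t$ be the solution and the semigroup of \eqref{fd} with $F=0$.

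Along any continuous path $X$, let $J_{u,t}$ be the propagator of $\dot j=-[\mu\A+\D b(X_t)]j$. Gr\"onwall's inequality gives, for $0<t-u\le1$,
\begin{equation}\label{J}
\begin{gathered}
\|J_{u,t}k\|_s\le C\min\big\{\|k\|_s,\ (t-u)^{-(s-\theta)/2}\|k\|_\theta\big\},\\
\|J_{u,t}k\|_\theta\le C(t-u)^{-3/4}\|k\|_{\theta-3/2}.
\end{gathered}
\end{equation}
The kernels involved are $(t-u)^{-(1+s-\theta)/2}$ and $(t-u)^{-1/2}$, both integrable.

Start $Y$ from a point at time $t_0$, and put $j_t=J_{t_0,t}k$ and $j'_t=J_{t_0,t}k'$. A variation $y$ of the path changes $j_t$ by $-\int_{t_0}^tJ_{u,t}\D^2b(Y_u)(j_u,y_u)\d u$. By \eqref{Hb} and \eqref{J}, this has $\V_\theta$-norm at most $C\|k\|_s\sup\|y\|_\theta$.

Fix $t\in(t_0,t_0+1]$. Shifting $\W$ in the adapted direction $(t-t_0)^{-1}\int_{t_0}^{\cdot}S^{-1}j'_u\d u$ produces the variation $y_u=\frac{u-t_0}{t-t_0}j'_u$. Bismut's integration by parts (cf.\ \cite{EL}) therefore gives, for smooth $\Phi(x,j)$ with polynomially bounded derivatives,
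\begin{equation}\label{ibp}
\E\big[\D_x\Phi(Y_t,j_t)j'_t+\D_j\Phi(Y_t,j_t)\hat\jmath_t\big]=\E\big[\Phi(Y_t,j_t)I_t(k')\big].
\end{equation}
Here $\|\hat\jmath_t\|_\theta\le C\|k\|_s\|k'\|_s$, and
\[
I_t(k')=\frac1{t-t_0}\int_{t_0}^t(S^{-1}j'_u,\d\W_u).
\]

\begin{lemma}\label{grad}
For $g\in\mathrm C_b^\infty(\H_n;\H_n)$ and $0<t\le1$,
\begin{align}
\|\D P_tg(x)k\|&\le C\big(P_t\|g\|^2(x)\big)^{1/2}\min\big\{t^{-1/2}\|k\|_s,\ t^{-(1+s-\theta)/2}\|k\|_\theta\big\},\label{g1}\\
\|\D^2P_tg(x)(k,S\cdot)\|_{\HS}&\le Ct^{-1}\|g\|_\infty\|k\|_s.\label{g2}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{ibp}, $\D P_tg(x)k=\E[g(Y_t)I_t(k)]$. Now \eqref{J} gives \eqref{g1}.

For \eqref{g2}, first let $g$ be scalar, and put $g_1=P_{t/2}g$. Let $j''$ be the second derivative of the flow in the directions $k,k'$, so that $\|j''\|_\theta\le C\|k\|_s\|k'\|_s$. Apply \eqref{ibp} at time $t/2$ to $\Phi(x,j)=\D g_1(x)j$. This gives
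\[
\D^2P_tg(x)(k,k')=\E[\D^2g_1(j,j')+\D g_1j'']=\E\big[(\D g_1j)I_{t/2}(k')+\D g_1(j''-\hat\jmath)\big].
\]
By \eqref{g1}, this is at most $Ct^{-1}(P_tg^2(x))^{1/2}\|k\|_s\|k'\|_s$ in absolute value. Take the supremum over $\|k'\|_s\le1$, square, and sum over the components of $g$.
\end{proof}

The bound \eqref{g2} is not integrable at $t=0$. The next lemma overcomes this by averaging along the flow.

\begin{lemma}\label{davie}
Let $t_0<t_1\le\tau\le t_0+1$. Let $G(t,x)\in\H_n$ be bounded and continuous, together with all its $x$-derivatives. Put $V(t,\cdot)=\int_t^\tau P_{u-t}G(u,\cdot)\d u$. Then
\[
\E\int_{t_0}^{t_1}\|\D^2V(t,Y_t)(j_t,S\cdot)\|_{\HS}^2\d t\le C(t_1-t_0)^{1/2}\|G\|_\infty^2\|k\|_s^2 .
\]
\end{lemma}
\begin{proof}
Normalize $\|G\|_\infty=\|k\|_s=1$, and write $l=t_1-t_0$. Suppose first that $t_1=\tau$. Call the left-hand side $\mathcal I$; it is finite. Differentiating the backward equation for $V$ shows that $\xi_t=\D V(t,Y_t)j_t$ satisfies
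\[
\d\xi_t=-\D G\,j_t\,\d t+\D^2V(j_t,S\,\d\W_t),\qquad\xi_\tau=0.
\]
It\^o's formula for $\|\xi\|^2$ gives $\mathcal I\le2\int_{t_0}^\tau\E(\D G\,j_t,\xi_t)\d t$. Apply \eqref{ibp} with $k'=k$ and $\Phi(x,j)=(G(t,x),\D V(t,x)j)$:
\[
\E(\D G\,j_t,\xi_t)=\E\big[(G,\xi_t)I_t(k)-(G,\D^2V(j_t,j_t))-(G,\D V\hat\jmath_t)\big].
\]
By \eqref{g1}, $\|\xi_t\|\le Cl^{1/2}$ and $\|\D V\hat\jmath_t\|\le C$. By \eqref{J}, $\E|I_t(k)|\le C(t-t_0)^{-1/2}$ and $\|\D^2V(j_t,j_t)\|\le C\|\D^2V(j_t,S\cdot)\|_{\HS}$. Therefore $\mathcal I\le Cl+C(l\mathcal I)^{1/2}$, and so $\mathcal I\le Cl$.

In general, split the integral defining $V$ at $\tau'=\min\{\tau,t_1+l\}$. The part before $\tau'$ contributes at most $Cl$, by the first case. The part after $\tau'$ contributes at most $Cl\log^2(e/l)$, by \eqref{g2}.
\end{proof}

\begin{lemma}\label{stab}
Let $X^0,X^1$ solve \eqref{fd} with feedbacks $F_0,F_1$, the same noise and the same initial point. Let $Y$ start from that point as well. Then
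\[
\sup_{t\le T}\E\|X^1_t-X_t^0\|_s^2\le C\Big(\E\int_0^T\|F_1-F_0\|^4(Y_t)\d t\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For $\vartheta\in[0,1]$, let $X$ solve \eqref{fd} with $F=F_0+\vartheta(F_1-F_0)$. Put $w=\partial_\vartheta X$ and $e_t=(F_1-F_0)(X_t)$. Then
\[
\dot w=-[\mu\A+\D b(X)]w+S\dot h,\qquad\dot h=\D F(X)w+e,\qquad w_0=h_0=0.
\]
Let $\epsilon^2=\E\int_0^T\|e_t\|^2\d t$. By \eqref{gir} and integration in $\vartheta$, it suffices to prove $\E\|w_t\|_s^2\le C\epsilon^2$. We work on an interval $[t_*,t_*+T_0]\subset[0,T]$, with $T_0\le1$ small. Set
\[
\mathsf w=\sup_t(\E\|w_t\|_s^2)^{1/2},\qquad\mathsf h=\sup_{a<\tau}\bigg(\frac{\E\|h_\tau-h_a\|^2}{\tau-a}\bigg)^{1/2},
\]
with suprema over this interval. Both are finite, since the coefficients are smooth.

\smallskip\noindent\textbf{Step 1:} \emph{Increments of $w$.}
The function $y_t=w_t-J_{a,t}w_a$ satisfies
\begin{align*}
y_t&=Se^{-\mu(t-a)\A}(h_t-h_a)+S\int_a^t\mu\A e^{-\mu(t-u)\A}(h_t-h_u)\d u\\
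&\quad-\int_a^te^{-\mu(t-u)\A}\D b(X_u)y_u\d u .
\end{align*}
Minkowski's and Gr\"onwall's inequalities give
\begin{equation}\label{inc}
\E\|w_t-J_{a,t}w_a\|_s^2\le C(t-a)\mathsf h^2.
\end{equation}

\smallskip\noindent\textbf{Step 2:} \emph{Zvonkin's transformation.}
Fix $a<\tau$. Let $V(t,x)=\E\int_t^\tau F(X_u^{t,x})\d u$, where $X^{t,x}$ solves \eqref{fd} from $x$ at time $t$. This is the function of Lemma \ref{davie} with $G=F+\D V\,SF$. By \eqref{g1},
\[
\|\D V\,S\|_\infty\le CT_0^{1/2}R(1+\|\D V\,S\|_\infty).
\]
So for small $T_0$, we have $\|\D V\,S\|_\infty\le1$ and $\|G\|_\infty\le2R$. It\^o's formula for $\D V(t,X_t)w_t$ gives
\begin{equation}\label{zv}
h_\tau-h_a=\D V(a,X_a)w_a+\int_a^\tau(I+\D V\,S)e_t\d t+\int_a^\tau\D^2V(w_t,S\,\d\W_t).
\end{equation}
The first two terms have $\mathrm L^2(\Omega)$-norm at most $C(\tau-a)^{1/2}(\mathsf w+\epsilon)$.

\smallskip\noindent\textbf{Step 3:} \emph{The stochastic integral.}
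Let $[t_0,t_1]\subset[a,\tau]$ have length $l$. Along the free flow, put
\[
\mathcal A_t=\int_{t_0}^t\|\D^2V(u,Y_u)(j_u,S\cdot)\|_{\HS}^2\d u.
\]
Lemma \ref{davie}, \eqref{J} and the Markov property give $\E[\mathcal A_{t_1}-\mathcal A_t\,|\,\mathscr F_t]\le Cl^{1/2}\|k\|_s^2$. As in Khasminskii's lemma,
\[
\E\mathcal A_{t_1}^2=2\E\int_{t_0}^{t_1}(\mathcal A_{t_1}-\mathcal A_t)\d\mathcal A_t\le Cl\|k\|_s^4.
\]
Since $\mathcal A_{t_1}$ is a functional of the path, \eqref{gir} transfers this bound to $X$. After conditioning on $\mathscr F_{t_0}$, we obtain, for every $\mathscr F_{t_0}$-measurable $k$,
\begin{equation}\label{kry}
\E\int_{t_0}^{t_1}\|\D^2V(t,X_t)(J_{t_0,t}k,S\cdot)\|_{\HS}^2\d t\le Cl^{1/2}\,\E\|k\|_s^2 .
\end{equation}
If $t_1=\tau$, the first part of the proof of Lemma \ref{davie} gives the same bound with $l$ in place of $l^{1/2}$.

Let $l_m=2^{-m}(\tau-a)$. For $t\in[a,\tau)$, let $t^m$ be the largest point of $a+l_m\mathbb Z$ not exceeding $t$. By continuity,
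\[
w_t=J_{a,t}w_a+\sum_{m\ge1}J_{t^m,t}\big(w_{t^m}-J_{t^{m-1},t^m}w_{t^{m-1}}\big).
\]
Apply \eqref{kry} and \eqref{inc} on each of the $2^m$ intervals of level $m$. Minkowski's inequality gives
\begin{align*}
\Big(\E\int_a^\tau\|\D^2V(w_t,S\cdot)\|_{\HS}^2\d t\Big)^{1/2}&\le C(\tau-a)^{1/2}\mathsf w+C\mathsf h\sum_{m\ge1}\big(2^ml_m^{3/2}\big)^{1/2}\\
&\le C(\tau-a)^{1/2}\big(\mathsf w+T_0^{1/4}\mathsf h\big).
\end{align*}

\smallskip\noindent\textbf{Step 4:} \emph{Conclusion.}
From \eqref{zv} and \eqref{inc},
\[
\mathsf h\le C(\mathsf w+\epsilon+T_0^{1/4}\mathsf h),\qquad\mathsf w\le C(\E\|w_{t_*}\|_s^2)^{1/2}+CT_0^{1/2}\mathsf h.
\]
For small $T_0$, these imply $\mathsf w\le C(\E\|w_{t_*}\|_s^2)^{1/2}+C\epsilon$. Finitely many iterations cover $[0,T]$.
\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem \ref{positive}]
Let $\|F\|\le R$. Fix a smooth compactly supported function $\chi$ equal to $1$ on $[0,1]$, and put $b(y)=\chi(\|y\|_\theta^2/N^2)\GG(y)$. By Lemma \ref{nonlin}, $b$ is bounded and Lipschitz from $\V_\theta$ to $\V_{\theta-1}$. As a map into $\H\subset\V_{\theta-3/2}$, it has a Lipschitz derivative.

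The \emph{truncated equation} is \eqref{CL} with $b$ in place of $\GG$, solved in mild form in $\mathrm C([0,T];\V_\theta)$. For Lipschitz feedbacks, it has a unique strong solution by contraction. Hence Lemma \ref{girsanov} applies to it. Let $Y$ be its free solution, and let $\mathfrak m=\int_0^T\mathrm{Law}(Y_t)\d t$.

Restrict $b$ to $\H_n$, project onto $\H_n$, and convolve with a smooth probability density supported in $\{\|y\|_\theta\le1/n\}$. The resulting maps satisfy \eqref{Hb} uniformly in $n$. Call a feedback \emph{cylindrical} if it is a map in $\mathrm C_b^\infty(\H_m;\H_m)$ composed with the projection onto $\H_m$, for some $m$. For such a feedback, Gr\"onwall's inequality shows that the solutions of \eqref{fd}, with projected data and noise, converge almost surely in $\mathrm C([0,T];\V_\theta)$ to the truncated solution. So Lemma \ref{stab} holds for the truncated equation with cylindrical feedbacks.

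Choose cylindrical $F_k$ with $\|F_k\|\le R$ and $F_k\to F$ in $\mathrm L^4(\mathfrak m;\H)$. By Lemma \ref{stab}, the corresponding strong solutions $X^k$ converge in $\mathrm L^2(\Omega\times(0,T);\H)$ to a process $X$ that is progressive for the filtration of $\W$. By \eqref{gir},
\[
\E\int_0^T\psi(X^k_t)\d t\le C\|\psi\|_{\mathrm L^2(\mathfrak m)}\qquad(\psi\ge0).
\]
This bound passes to $X$ for bounded continuous $\psi$, and hence for Borel $\psi$. Comparing with a fixed $F_l$, we get
\[
\limsup_{k\to\infty}\E\int_0^T\|F_k(X^k_t)-F(X_t)\|^2\d t\le C\|F-F_l\|_{\mathrm L^4(\mathfrak m)}^2.
\]
Let $l\to\infty$. By Gr\"onwall's inequality, $X^k$ then converges in probability in $\mathrm C([0,T];\V_\theta)$ to a strong solution $\mathscr S_N(\W)$ of the truncated equation with feedback $F$. By Lemma \ref{girsanov}, every solution of that equation has this form.

It remains to remove the truncation. Let $(X,\W)$ be any solution of \eqref{CL}, and put $\widetilde\W=\W+\int F(X)\d t$. Let $\widehat X$ be the truncated free solution driven by $\widetilde\W$, and put $\widehat\W=\widetilde\W-\int F(\widehat X)\d t$. Under an equivalent measure, $(\widehat X,\widehat\W)$ solves the truncated equation with feedback $F$. Hence $\widehat X=\mathscr S_N(\widehat\W)$ almost surely.

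On the event $\{\sup_{t\le T}\|X_t\|_\theta\le N\}$, we have $\widehat X=X$ and $\widehat\W=\W$. By Lemma \ref{reg}, these events increase to a set of full measure. So $X=\lim_N\mathscr S_N(\W)$ almost surely, which proves strong existence and pathwise uniqueness.

Finally, Lemma \ref{reg} shows that every invariant measure is concentrated on $\V_\theta$, for $\theta$ as in \eqref{theta}.
\end{proof}

\begin{remark}\label{torus}
The restriction $\theta<\frac32$ comes from the fact that $\V_a=\H\cap\mathrm H^a$ only for $a<\frac12$. For the mean-zero Navier--Stokes equations on the two-dimensional torus, this identity holds for all $a\ge0$. There $\mathrm B:\V_\theta\to\V_{\theta-1}$ is a bounded quadratic map for every $\theta>1$. So \eqref{Hb} holds after truncation, and the bootstrap in Lemma \ref{reg} continues to every $\theta<s$. The same proof then gives Theorem \ref{positive} on the torus for every $s>1$.
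\end{remark}

\section{Applications in Control Theory: Infinite Horizon Problem}\label{sec7}

Fix $R>0$ and any stochastic basis carrying a cylindrical Wiener process $\W$. A control $u$ is \emph{admissible} if it is progressive and $\|u_t\|\le R$. The state $X$ solves \eqref{CL} with $u$ in place of $F(X)$. As in \cite[Section 7]{GM}, the cost is
\[
\mathcal J(x,u)=\E\int_0^\infty e^{-\lambda t}\big[f(X_t)+\tfrac12\|u_t\|^2\big]\d t.
\]
The Hamiltonian $g(p)=\sup_{\|u\|\le R}\{-(p,u)-\frac12\|u\|^2\}$ is $R$-Lipschitz. The supremum is attained only at $\mathfrak u(p)=-p\min\{1,R/\|p\|\}$.

Let $\eta$ be an invariant measure of the free equation, and let $\NN_2$ be the generator of its semigroup in $\mathrm L^2(\H,\eta)$. We first define $\sqrt\Q\D\varphi$ for $\varphi\in\D(\NN_2)$, without any condition on the viscosity. Let $Y$ be the stationary free solution. By martingale representation,
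\[
\mathcal M_t=\varphi(Y_t)-\varphi(Y_0)-\int_0^t\NN_2\varphi(Y_a)\d a=\int_0^t(\mathcal Z_a,\d\W_a).
\]
Componentwise, the Markov property gives
\[
\frac1\delta\E\Big[\int_t^{t+\delta}\mathcal Z_a\d a\,\Big|\,\mathscr F_t\Big]=\frac1\delta\E\big[(\mathcal M_{t+\delta}-\mathcal M_t)(\W_{t+\delta}-\W_t)\,\big|\,\mathscr F_t\big]=z_\delta(Y_t),
\]
with $z_\delta$ independent of $t$. The left-hand side converges to $\mathcal Z$ in $\mathrm L^2(\Omega\times(0,T);\H)$ as $\delta\to0$. By stationarity, $z_\delta$ converges to some $z\in\mathrm L^2(\H,\eta;\H)$, and $\mathcal Z_t=z(Y_t)$. We set $\sqrt\Q\D\varphi=z$. Computing $\lim_{t\to0}\E\mathcal M_t^2/t$ gives the carr\'e du champ identity
\begin{equation}\label{cdc}
\int_\H\|\sqrt\Q\D\varphi\|^2\d\eta=-2\int_\H\varphi\,\NN_2\varphi\,\d\eta .
\end{equation}
By It\^o's formula and \eqref{cdc}, this operator agrees with the one in \cite{GM} under the hypotheses of that paper.

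\begin{theorem}\label{control}
Let $\Q=\A^{-s}$ with $1<s<\frac52$. Let $\eta$ be an invariant measure, $f\in\mathrm L^2(\H,\eta)$ a Borel function, and $\lambda>R^2$. Then the HJB equation
\[
\lambda\varphi-\NN_2\varphi+g(\sqrt\Q\D\varphi)=f
\]
has a unique solution $\varphi\in\D(\NN_2)$. For $\eta$-almost every $x$, on every stochastic basis, there is a unique optimal control, up to $\d t\otimes\P$-null sets. It is adapted to the filtration of $\W$, it satisfies $u_t=\mathfrak u(\sqrt\Q\D\varphi(X_t))$, and its cost is $\varphi(x)$.
\end{theorem}
\begin{proof}
The HJB equation is solved by the fixed point argument of \cite{GM}. With $\psi=\lambda\varphi-\NN_2\varphi$, \eqref{cdc} gives $\|\sqrt\Q\D\varphi\|_{\mathrm L^2(\eta)}^2\le\|\psi\|_{\mathrm L^2(\eta)}^2/(2\lambda)$. So $\psi\mapsto f-g(\sqrt\Q\D(\lambda-\NN_2)^{-1}\psi)$ is a contraction.

Fix Borel versions of $\varphi$ and $z=\sqrt\Q\D\varphi$. For $\eta$-almost every $x$ and all $n\in\mathbb N$, the free solution from $x$ satisfies
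\[
e^{-\lambda n}\varphi(Y_n)=\varphi(x)+\int_0^ne^{-\lambda t}[g(z)-f](Y_t)\d t+\int_0^ne^{-\lambda t}(z(Y_t),\d\W_t).
\]
By invariance of $\eta$, for almost every $x$ we also have
\[
\sum_ne^{-\lambda n/2}\,\E\varphi(Y_n)^2+\int_0^\infty e^{-\lambda t/2}\,\E\big[f^2+\|z\|^2\big](Y_t)\d t<\infty.
\]
Fix such an $x$ and an admissible $u$. By Girsanov's theorem, the identity above holds for the controlled state $X$, with $\d\W+u\,\d t$ in place of $\d\W$. The bound \eqref{gir} and $\lambda>R^2$ show three things: the stochastic integral is a martingale, the time integrals converge absolutely in expectation, and $e^{-\lambda n}\E|\varphi(X_n)|\to0$. Therefore
\[
\mathcal J(x,u)=\varphi(x)+\E\int_0^\infty e^{-\lambda t}\big[g(z(X_t))+(z(X_t),u_t)+\tfrac12\|u_t\|^2\big]\d t.
\]
The bracket is nonnegative, and it vanishes exactly when $u_t=\mathfrak u(z(X_t))$. Theorem \ref{positive}, applied to the bounded Borel map $F=\mathfrak u\circ z$, shows that exactly one control has this property and that it is adapted to $\W$.
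\end{proof}

\begin{remark}
Let $s>\frac52$, and take $F$ from \eqref{Fdef}, with $n_0$ so large that $F$ and its partial sums are bounded by $R$. Consider the cost $\E\int_0^\infty e^{-\lambda t}\|u_t-F(X_t)\|^2\d t$ over admissible controls adapted to $\W$. The partial sums of $F$ are Lipschitz on $\H$, so their closed loops have strong solutions. They converge uniformly to $F$, so the infimum of the cost is zero. By Theorem \ref{main}, it is not attained for any $x\in\H$. This cost does not have the separated form used in Theorem \ref{control}.
\end{remark}

\end{document}
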